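\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\vA}{\mathbf{A}}\newcommand{\vB}{\mathbf{B}}\newcommand{\vC}{\mathbf{C}}
\newcommand{\vD}{\mathbf{D}}\newcommand{\vE}{\mathbf{E}}\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}\newcommand{\vI}{\mathbf{I}}\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vK}{\mathbf{K}}\newcommand{\vL}{\mathbf{L}}\newcommand{\vM}{\mathbf{M}}
\newcommand{\vN}{\mathbf{N}}\newcommand{\vP}{\mathbf{P}}\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vR}{\mathbf{R}}\newcommand{\vS}{\mathbf{S}}\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}\newcommand{\vW}{\mathbf{W}}\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}\newcommand{\vZ}{\mathbf{Z}}\newcommand{\vzero}{\mathbf{0}}
\newcommand{\tU}{\tilde{\vU}}\newcommand{\tV}{\tilde{\vV}}\newcommand{\tL}{\tilde{\vL}}
\newcommand{\tG}{\tilde{\vG}}\newcommand{\tS}{\tilde{\Sigma}}\newcommand{\hL}{\hat{\vL}}
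\newcommand{\PU}{\vP_U^\perp}\newcommand{\PV}{\vP_V^\perp}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathrm{rank}}\newcommand{\sign}{\mathrm{sign}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm{sum}}}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Global convergence for RPCA with a rank bound]{Global convergence for robust principal component analysis with an upper bound on the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 65K10, 90C26.}
\keywords{Robust principal component analysis, nonconvex, global convergence, low-rank, sparse.}

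\begin{document}

\begin{abstract}
Robust principal component analysis (RPCA) recovers a low-rank matrix from data with sparse gross errors. Sha, Shi, and Yan proposed a nonconvex model that needs only an upper bound $p$ on the rank, and they proved that the limit points of their forward-backward algorithm are stationary. We show that, for incoherent data, the same algorithm converges to the unique global minimizer from every initial point, with an eventually linear rate. This holds for every $p$ not smaller than the true rank and for a fraction of adversarial errors of optimal order, independently of the condition number. From the zero matrix, stepsizes up to twice the known bound are allowed. The weight of the sparse term has to exceed an explicit threshold. We prove that this threshold is sharp and that spurious local minimizers appear below half of it. Smaller weights, down to exact recovery, are reached by halving the parameters during the first iterations.
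\end{abstract}

\maketitle

\section{Introduction}
Robust principal component analysis (RPCA) looks for a low-rank matrix $\vM\in\RR^{m\times n}$ in a data matrix $\vD$ whose entries are noisy and, in a few places, arbitrarily wrong. Convex models based on the nuclear norm and the $\ell_1$-norm solve this problem~\cite{CLMW,CSPW,HKZ}. If $\vM$ has rank $r$ and incoherence $\nu$, they tolerate a fraction of order $1/(\nu r)$ of adversarial errors in each row and column~\cite{HKZ}. Their standard solvers, however, rely on large singular value decompositions (SVDs).

To avoid this cost without knowing $r$, Sha, Shi, and Yan~\cite{SSY} introduced the model
\begin{equation}\label{model}
\Min_{\vL,\vS}~\frac12\|\cA(\vL)+\vS-\vD\|_F^2+\mu\|\vL\|_*+\lambda\|\vS\|_1,\quad\text{subject to }\rank(\vL)\le p,
\end{equation}
together with a forward-backward algorithm that computes $p$ singular triplets per iteration. Their main result~\cite[Theorem 2.4]{SSY} covers stepsizes $t<1/\|\cA\|^2$, and also $t=1$ when $\cA$ is the identity. It states that the objective does not increase, that the iterates are bounded, and that each limit point is a stationary fixed point. The Kurdyka--\L ojasiewicz theory~\cite{ABS} upgrades such statements to convergence of the whole sequence, but it does not say whether the limit solves~\eqref{model} or is related to $\vM$.

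Two lines of work go beyond stationarity. The first designs an algorithm around its initialization. The stagewise methods of~\cite{NNSAJ,CGJ} reach the order $1/(\nu r)$ by raising the rank and lowering a hard threshold in nested loops. The methods of~\cite{YPCC,CCW,TMC} use the exact rank and a spectral initialization, and their tolerance decreases with the condition number of $\vM$. For general smooth convex losses, truncated SVDs can replace full ones near a solution~\cite{Garber}, or globally when they are combined with Frank--Wolfe steps that leave the set of rank-$p$ matrices~\cite{Garber2}.

The second line allows arbitrary initial points. McRae~\cite{McRae} proved global linear convergence of the rank-constrained forward-backward iteration for least squares under the restricted isometry property, and sharp landscape results under restricted strong convexity are given in~\cite{MZ}. These assumptions fail for~\eqref{model}, whose loss grows only linearly once $\vS$ is eliminated. For RPCA, the closest result is that of Ge, Jin, and Zheng~\cite{GJZ}. They show that all local minimizers of a different model recover $\vM$. That model uses the exact rank and hard constraints on $\vS$, and the tolerance depends on the condition number. The $\ell_1$ factorization has been analyzed for nonnegative matrices of rank one~\cite{FS} and near the true solution~\cite{GLM}.

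We determine when the algorithm of~\cite{SSY}, without any change, is a global method. The answer is governed by
\[
\lambda_*=\frac{\nu r\,\sigma_1(\vM)}{\sqrt{mn}},
\]
the usual upper bound on the entries of an incoherent matrix. Weights $\lambda$ of the size of the entries of $\vM$ also appear in the statistical analysis of convex RPCA~\cite{ANW}. Our contributions are the following.
\begin{itemize}
\item If $\lambda$ exceeds $\lambda_*$ by an explicit margin and $\mu$ dominates the errors, then for every $p\ge r$ the global minimizer is the only local minimizer of~\eqref{model} and the only fixed point. The iterates converge to it from every initial point if $t\le1$, and from the zero matrix if $t<2$. The final rate is linear and depends neither on the dimensions nor on the condition number (Theorem~\ref{thm:main}).
\item The threshold is sharp. Even for clean data, spurious fixed points can exist if $\lambda<\lambda_*/(1+t)$, and spurious strict local minimizers can exist if $\lambda<\lambda_*/2$ (Theorem~\ref{thm:sharp}).
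\item For smaller $\lambda$, halving $(\lambda,\mu)$ in the first iterations restores global convergence. Without noise, each truncated SVD then halves the entrywise error bound (Theorem~\ref{thm:halving}).
\end{itemize}
Unlike~\cite[Theorem 2.4]{SSY}, these results assume the standard data model of RPCA, in which $\cA$ is the identity or deletes some entries. Theorem~\ref{thm:sharp} shows that global convergence is false without further assumptions.

\subsection{Notation}
We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\odot$ are entrywise. Singular values $\sigma_i(\cdot)$ are in decreasing order and padded with zeros. Let $d=\sqrt{mn}$. For a matrix $\vA$ with $l$ rows $\vA_i$, and for $\vR\in\RR^{m\times n}$, put
\[
\rn{\vA}=\sqrt l\max_i\|\vA_i\|_2,\qquad
\sn{\vR}=\max\Big\{\frac md\max_i\sum_j|\vR_{ij}|,\ \frac nd\max_j\sum_i|\vR_{ij}|\Big\}.
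\]
If $\vA$ has $m$ rows and $\vB$ has $n$ rows, then
\begin{gather*}
\rn{\vA\vK}\le\rn{\vA}\|\vK\|_2,\qquad d\|\vA\vB^\top\|_\infty\le\rn{\vA}\rn{\vB},\\
\rn{\vR\vB}\le\sn{\vR}\rn{\vB},\qquad \|\vR\|_2\le\sn{\vR}\le\sqrt{\max(m,n)}\,\|\vR\|_F.
\end{gather*}
The bound on $\|\vR\|_2$ is Schur's test, and the others follow from the triangle and Cauchy--Schwarz inequalities. We use them and their transposed versions without comment.

The operator $\cD_\tau$ replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$. It is the proximal operator of $\tau\|\cdot\|_*$, so it is nonexpansive in $\|\cdot\|_F$. The operator $\prox_\tau$ does the same and keeps only the $p$ largest values, with ties broken arbitrarily. It minimizes $\frac12\|\vL-\vW\|_F^2+\tau\|\vL\|_*$ subject to $\rank(\vL)\le p$~\cite[Theorem 2.2]{SSY}, and $\prox_\tau(\vW)=\cD_\tau(\vW)$ if $\sigma_{p+1}(\vW)\le\tau$.

\subsection{Organization}
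Section~\ref{sec:alg} contains the algorithms and their convergence analysis. Section~\ref{sec:ex} gives the examples that show sharpness, and Section~\ref{sec:end} discusses what remains open.

\section{Algorithms and their convergence}\label{sec:alg}
We use the following data model. The matrix $\vM$ has rank $r\ge1$, singular values $\sigma_1\ge\dots\ge\sigma_r$, and a compact SVD $\vU\Sigma\vV^\top$ with
\[
\rn{\vU},\ \rn{\vV}\le\zeta:=\sqrt{\nu r}.
\]
In particular, $\zeta\ge1$. A set $\Omega$ contains at most $\alpha n$ positions in each row and at most $\alpha m$ in each column. Outside $\Omega$, the data $\vD$ agree with $\vC:=\vM+\vN$, where $\vN$ is the noise. On $\Omega$ they are arbitrary. The operator $\cA$ sets the entries in a possibly empty subset of $\Omega$ to zero and keeps the others.

We assume that $p\ge r$, that $\lambda,\mu>0$, and that for some $\eps\in(0,1/8]$,
\begin{equation}\label{H1}
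\delta:=\eps\mu-\|\vN\|_2-2\alpha d\lambda>0,\qquad \eta:=d\|\vN\|_\infty\le\eps\zeta\max(\mu,\sigma_r).
\end{equation}
The entrywise accuracy of the model will be
\[
b:=\frac{2\nu r\mu}{d}+4\sqrt{\nu r}\,\|\vN\|_\infty .
\]

We begin with two lemmas on singular value thresholding. Let $\PU=\vI-\vU\vU^\top$ and $\PV=\vI-\vV\vV^\top$, and define the seminorm
\[
\ell(\vB)=\max\big\{\rn{\PU\vB},\ \rn{\PV\vB^\top}\big\}.
\]
Given $\vW$ and $\tau>0$, let $\tU\tS\tV^\top$ be the part of the SVD of $\vW$ with singular values at least $\tau$, and let
\[
\cP_T(\vK)=\vK-(\vI-\tU\tU^\top)\vK(\vI-\tV\tV^\top).
\]
This is the orthogonal projection onto a subspace $T$. The remaining singular values are strictly below $\tau$, so $\cD_\tau(\vW+\vK-\cP_T(\vK))=\cD_\tau(\vW)$ for small $\vK$. By nonexpansiveness,
\begin{equation}\label{local}
\|\cD_\tau(\vW+\vK)-\cD_\tau(\vW)\|_F\le\|\cP_T(\vK)\|_F\quad\text{for all sufficiently small }\vK.
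\end{equation}

\begin{lemma}\label{lem:svt}
Let $\vW=\vB+\vR$, $\tL=\cD_\tau(\vW)$, $a\ge\ell(\vB)+\frac52\zeta\sn{\vR}$, and $0\le\gamma\le1/2$. Suppose that $a\le\gamma\zeta s$ for every singular value $s\ge\tau$ of $\vW$. Then
\[
\rn{\tU},\rn{\tV}\le(1+\gamma)\zeta,\qquad \ell(\tL)\le a,\qquad d\|\tL-\vM\|_\infty\le\zeta^2\|\tL-\vM\|_2+\tfrac52\zeta a.
\]
\end{lemma}
\begin{proof}
The claims are clear if $\tS$ is empty. Otherwise, let $s$ be its smallest diagonal entry, and put
\[
\tilde\zeta=\max(\rn{\tU},\rn{\tV}),\qquad x=\max(\tilde\zeta-\tfrac32\zeta,0).
\]
Let $\vA_1=\PU\tU\tS$ and $\vA_2=\PV\tV\tS$. Since $\tU\tS=\vW\tV$, we have
$\vA_1=\PU\vB\tV+\vR\tV-\vU\vU^\top\vR\tV$. Hence
\[
\rn{\vA_1}\le\ell(\vB)+(\tilde\zeta+\zeta)\sn{\vR}\le a+x\sn{\vR},
\]
and the same bound holds for $\vA_2$. We have $\tU=\vU\vU^\top\tU+\vA_1\tS^{-1}$, a similar formula for $\tV$, and $\sn{\vR}\le 2a/(5\zeta)\le s/5$. Therefore $\tilde\zeta\le(1+\gamma)\zeta+x/5$. This gives $x\le x/5$, so $x=0$. The first claim follows, and $\rn{\vA_1},\rn{\vA_2}\le a$.

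The matrix $\Gamma=\vI-\tau\tS^{-1}$ has norm at most one, and
\[
\PU\tL=\vA_1\Gamma\tV^\top,\qquad \tL\PV=\tU\Gamma\vA_2^\top .
\]
This proves the second claim. The third follows from
\[
\tL-\vM=\vU\vU^\top(\tL-\vM)\vV\vV^\top+\vA_1\Gamma\tV^\top+\vU\vU^\top\tU\Gamma\vA_2^\top.\qedhere
\]
\end{proof}

We call $\vR$ \emph{admissible} if $\|\vN\|_2+\sn{\vR}\le\eps\mu$. Put $a_0=\eta+\frac52\eps\zeta\mu$. Since $\ell(\vC)\le\eta+\zeta\|\vN\|_2$ and $\eps\le1/8$, every admissible $\vR$ satisfies
\begin{equation}\label{a0}
\ell(\vC)+\tfrac52\zeta\sn{\vR}\le a_0,\qquad (1+\eps)\zeta^2\mu+\tfrac52\zeta a_0+\eta\le db.
\end{equation}
Let $\cP_\Omega$ be the projection onto the matrices supported on $\Omega$.

\begin{lemma}\label{lem:adm}
Let $\vR$ be admissible, $\vW=\vC+\vR$, $\tau=\mu$, and $\tL=\cD_\mu(\vW)$. Then
\begin{enumerate}
\item $\sigma_{r+1}(\vW)\le\eps\mu$ and $\|\tL-\vM\|_2\le(1+\eps)\mu$;
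\item $\rn{\tU},\rn{\tV}\le(1+4\eps)\zeta$ and $\|\tL-\vM\|_\infty+\|\vN\|_\infty\le b$;
\item $\|\cP_T\cP_\Omega\|^2=\|\cP_\Omega\cP_T\|^2\le5\alpha\nu r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from $\|\vW-\vM\|_2\le\eps\mu$. A singular value $s\ge\mu$ of $\vW$ is among the first $r$, so $s\ge\sigma_r-\eps\mu\ge\sigma_r-\eps s$. Thus $\max(\mu,\sigma_r)\le(1+\eps)s$, and~\eqref{H1} gives $a_0\le4\eps\zeta s$. Lemma~\ref{lem:svt} with $a=a_0$ and $\gamma=4\eps$, together with~\eqref{a0}, gives the second statement. If $\vK$ is supported on $\Omega$, then the Cauchy--Schwarz inequality in each column and each row gives
\[
\|\cP_T(\vK)\|_F^2\le\|\tU^\top\vK\|_F^2+\|\vK\tV\|_F^2\le2\alpha(\tfrac32\zeta)^2\|\vK\|_F^2 .
\]
This proves the third statement.
\end{proof}

\subsection{Forward-backward}
Minimizing over $\vS$ turns the objective of~\eqref{model} into a convex, coercive function $F(\vL)=f(\vL)+\mu\|\vL\|_*$, where $f\ge0$ is a Huber loss. With $\psi(x)=\sign(x)\min(|x|,\lambda)$ applied entrywise,
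\[
\cG(\vL):=-\nabla f(\vL)=\cA^*\psi(\vD-\cA(\vL)).
\]
Each entry of $\cG(\vL)$ is a nonincreasing, 1-Lipschitz function of the corresponding entry of $\vL$. The algorithm of~\cite{SSY} is
\begin{equation}\label{FB}
\vS^{k+1}=\vD-\cA(\vL^k)-\psi(\vD-\cA(\vL^k)),\qquad \vL^{k+1}=\prox_{t\mu}\big(\vL^k+t\cG(\vL^k)\big).
\end{equation}
Since $\vS^{k+1}$ is a nonexpansive function of $\vL^k$, it suffices to study $\vL^k$.

We use two standard facts about the problem without the rank constraint~\cite[Proposition 3.1 and Theorem 3.4]{CW}. The minimizers of $F$ on $\RR^{m\times n}$ are the fixed points of $\vL\mapsto\cD_{t\mu}(\vL+t\cG(\vL))$. For $0<t<2$, the iterates of this map converge to a minimizer.

The wrong and missing entries act only through
\[
\cR(\vL):=\cG(\vL)-\psi(\vC-\vL).
\]
This matrix is supported on $\Omega$, and its entries are bounded by $2\lambda$. So $\sn{\cR(\vL)}\le2\alpha d\lambda$, and $\cR(\vL)$ is admissible for \emph{every} $\vL$. For the boxes $\cB_\rho=\{\vL:\|\vL-\vC\|_\infty\le\rho\}$, we have
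\begin{equation}\label{box}
\vL+\cG(\vL)=\vC+\cR(\vL)\quad\text{if }\vL\in\cB_\lambda.
\end{equation}

\begin{lemma}\label{lem:box}
Let $\lambda>b$. The iteration~\eqref{FB} with $t=1$ maps $\cB_\lambda$ into $\cB_b$, and on $\cB_\lambda$ it is a contraction in $\|\cdot\|_F$ with factor $\sqrt{5\alpha\nu r}<1$. Its fixed point $\hL\in\cB_b$ is the unique minimizer of $F$, with or without the rank constraint, and
\begin{equation}\label{error}
\rank(\hL)\le r,\qquad\|\hL-\vM\|_2\le(1+\eps)\mu,\qquad\|\hL-\vM\|_\infty\le b.
\end{equation}
\end{lemma}
\begin{proof}
From $2\alpha d\lambda<\eps\mu$ and $\lambda>2\nu r\mu/d$ we get $\alpha\nu r<1/32$. By~\eqref{box} and Lemma~\ref{lem:adm}, the iteration sends $\vL\in\cB_\lambda$ to $\cD_\mu(\vC+\cR(\vL))\in\cB_b$.

For $\vL,\vL'\in\cB_\lambda$, let $\vK=\cR(\vL')-\cR(\vL)$. It is supported on $\Omega$, and $\|\vK\|_F\le\|\vL'-\vL\|_F$ by~\eqref{box}. All matrices $\cR(\vL)+s\vK$ with $0\le s\le1$ are admissible. By~\eqref{local} and Lemma~\ref{lem:adm}, the Lipschitz curve $s\mapsto\cD_\mu(\vC+\cR(\vL)+s\vK)$ has speed at most $\sqrt{5\alpha\nu r}\,\|\vK\|_F$ almost everywhere. This proves the contraction.

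The fixed point $\hL$ satisfies $\hL=\cD_\mu(\hL+\cG(\hL))$, so it minimizes $F$ on $\RR^{m\times n}$, and Lemma~\ref{lem:adm} gives~\eqref{error}. It is the only minimizer in $\cB_\lambda$, and it lies in the interior of $\cB_\lambda$. Since the set of minimizers is convex, there is no other.
\end{proof}

\subsubsection{Convergence analysis}
Lemma~\ref{lem:box} is local. Outside $\cB_\lambda$, an iterate may be highly coherent and may mistake any number of clean entries for outliers. We now show that no stationary point can lie there.

Let $\vL=\vU_L\Sigma_L\vV_L^\top$ be a compact SVD. We call $(\vL,\vG)$ a \emph{critical pair} if $\vG\vV_L=\mu\vU_L$ and $\vG^\top\vU_L=\mu\vV_L$. In terms of $\vX=\vU_L\Sigma_L^{1/2}$ and $\vY=\vV_L\Sigma_L^{1/2}$, this means
\begin{equation}\label{crit}
\vL=\vX\vY^\top,\qquad\vG\vY=\mu\vX,\qquad\vG^\top\vX=\mu\vY.
\end{equation}
If in addition $\|\vG\|_2\le\mu$, then $\vG\in\mu\,\partial\|\vL\|_*$.

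The first step of the next proof bounds the rows at a stationary point by examining the largest one. Ge, Lee, and Ma~\cite{GLM2} used this idea for matrix completion, with the help of an added incoherence penalty. No such penalty is present here.

\begin{theorem}\label{thm:crit}
Suppose that $\lambda\ge(1+5\eps)\lambda_*+3b$. Let $(\vL,\vG)$ be a critical pair, of any rank, such that $\vG=\psi(\vC-\vL)+\vR$ with $\vR$ admissible. Then $\vL\in\cB_\lambda$. Moreover, $\|\vG\|_2\le\mu$ or $\rank(\vL)<r$.
\end{theorem}
\begin{proof}
Put $\Psi=\psi(\vC-\vL)$ and $\vZ=\vC-\vL-\Psi$. The first claim is that $\vZ=\vzero$.

\emph{Step 1: the rows and columns of $\Psi$ are short.} Let $\chi=\zeta\sigma_1+\eta$, so that $\rn{\vC},\rn{\vC^\top}\le\chi$. By~\eqref{crit}, the $i$th rows satisfy $\langle\vG_i,\vL_i\rangle=\mu\|\vX_i\|_2^2$. Since $x\psi(x)\ge\psi(x)^2$,
\[
\|\Psi_i\|_2^2\le\langle\Psi_i,\vC_i-\vL_i\rangle=\langle\Psi_i,\vC_i\rangle-\mu\|\vX_i\|_2^2+\langle(\vR\vY)_i,\vX_i\rangle .
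\]
Write $g=\sqrt m\|\Psi_i\|_2$, $x=\sqrt m\|\vX_i\|_2$, and $\xi=\max(\rn{\vX},\rn{\vY})$. Then
\begin{equation}\label{rows}
g^2-\chi g\le\mu(\eps x\xi-x^2).
\end{equation}
The same inequality holds for the rows of $\Psi^\top$ and $\vY$, with $n$ in place of $m$. At a row with $x=\xi$, it gives $(1-\eps)\mu\xi^2\le\chi^2/4$. Hence, for every row, the right side of~\eqref{rows} is at most $\eps^2\mu\xi^2/4\le\eps^2\chi^2$. It follows that
\begin{equation}\label{short}
\rn{\Psi},\ \rn{\Psi^\top}\le(1+\eps^2)\chi .
\end{equation}

\emph{Step 2: a reference point that depends on $\vL$.} Apply Lemma~\ref{lem:adm} to $\vW=\vC+\vR$, and put
\[
\tL=\cD_\mu(\vW),\quad\tG=\vW-\tL,\quad\vP=\tU\tU^\top,\quad\vQ=\tV\tV^\top,\quad\vE=\vG-\tG .
\]
Then $\|\tG\|_2\le\mu$ and $\vP\tG=\tG\vQ=\mu\tU\tV^\top$. The matrix $\vR$ cancels in $\vE$, so that
\[
\vE=\Psi-(\vC-\tL),\qquad \tL-\vL=\vE+\vZ .
\]
Wherever $\vZ_{ij}\ne0$, we have $\Psi_{ij}=\lambda\,\sign(\vZ_{ij})$. Since $\|\vC-\tL\|_\infty\le b$,
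\begin{equation}\label{EZ}
\langle\vE,\vZ\rangle\ge(\lambda-b)\|\vZ\|_1 .
\end{equation}
Next, $\vE\vQ=(\Psi\tV+\vR\tV-\mu\tU)\tV^\top$. By~\eqref{short} and Lemma~\ref{lem:adm},
\begin{align*}
d\|\vE\vQ\|_\infty&\le(1+4\eps)(1+\eps^2)\zeta\chi+(1+\eps)(1+4\eps)^2\zeta^2\mu\\
&\le(1+5\eps)\zeta^2\sigma_1+2\zeta\eta+3\zeta^2\mu .
\end{align*}
The same bound holds for $\vP\vE$. Therefore
\begin{equation}\label{PE}
\|\vP\vE\|_\infty,\ \|\vE\vQ\|_\infty\le(1+5\eps)\lambda_*+\tfrac32b\le\lambda-\tfrac32b .
\end{equation}

\emph{Step 3: a test matrix.} Let $\vH=(\vI-\vP)\vE+\vE(\vI-\vQ)$. Then $\langle\vH,\tL\rangle=0$. Both $(\vI-\vP)\tG$ and $\tG(\vI-\vQ)$ equal $(\vI-\vP)\tG(\vI-\vQ)$. With $\vX'=(\vI-\vP)\vX$ and $\vY'=(\vI-\vQ)\vY$, the relations~\eqref{crit} and $\|\tG\|_2\le\mu$ give
\[
\langle\vH,\vL\rangle=\mu\|\vX'\|_F^2+\mu\|\vY'\|_F^2-2\langle\tG\vY',\vX'\rangle\ge0 .
\]
Using~\eqref{EZ} and~\eqref{PE}, we obtain
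\begin{align*}
0&\ge\langle\vH,\tL-\vL\rangle=\langle\vH,\vE+\vZ\rangle\\
&=\|(\vI-\vP)\vE\|_F^2+\|\vE(\vI-\vQ)\|_F^2+2\langle\vE,\vZ\rangle-\langle\vP\vE+\vE\vQ,\vZ\rangle\ \ge\ b\|\vZ\|_1 .
\end{align*}
Thus $\vZ=\vzero$, that is, $\vL\in\cB_\lambda$.

It follows that $\vL+\vG=\vW$. Since the pair is critical, $\vG=\mu\vU_L\vV_L^\top+\vG_0$ with $\vU_L^\top\vG_0=\vzero$ and $\vG_0\vV_L=\vzero$. Hence $\vW=\vU_L(\Sigma_L+\mu\vI)\vV_L^\top+\vG_0$. If $\|\vG\|_2>\mu$, then $\|\vG_0\|_2>\mu$, and $\vW$ has at least $\rank(\vL)+1$ singular values above $\mu$. By Lemma~\ref{lem:adm}, it has at most $r$.
\end{proof}

We can now state the main result. Recall that the data model, the bound $p\ge r$, and~\eqref{H1} are in force.

\begin{theorem}\label{thm:main}
Let $0<t<2$ and $\omega=\min(1,2-t)$. Suppose that
\begin{equation}\label{H2}
\eps\le\omega^3/8,\qquad\lambda\ge(1+5\eps)\lambda_*+3b/\omega .
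\end{equation}
Let $\{\vL^k\}$ be generated by~\eqref{FB}. The unique global minimizer $\hL$ of~\eqref{model} satisfies~\eqref{error}, and the following statements hold.
\begin{enumerate}
\item $\hL$ is the only fixed point of~\eqref{FB} and the only local minimizer of $F$ subject to $\rank(\vL)\le p$.
\item If $t\le1$, then $\vL^k\to\hL$ for every $\vL^0\in\RR^{m\times n}$.
\item If $1<t<2$ and $\vL^0=\vzero$, then $\vL^k\to\hL$.
\item In both cases, for all sufficiently large $k$,
\[
\|\vL^{k+1}-\hL\|_F^2\le\big(1-t(2-t)(1-5\alpha\nu r)\big)\|\vL^k-\hL\|_F^2 .
\]
\item If $t=1$, then for every $\vL^0$ and every $k>k_0:=2+2\max(m,n)F(\vL^1)/\delta^2$,
\[
\|\vL^k-\hL\|_F\le2\lambda d\,(5\alpha\nu r)^{(k-k_0)/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\lambda>b$, Lemma~\ref{lem:box} provides $\hL$ and~\eqref{error}. We will use the following consequence of the SVD formula for $\prox$:
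\begin{itemize}
\item[$(\ast)$] If $\vL=\prox_{t\mu}(\vW)$ and $\vG=(\vW-\vL)/t$, then $(\vL,\vG)$ is a critical pair, and $\|\vG\|_2\le\mu$ whenever $\rank(\vL)<p$.
\end{itemize}

We begin with the first statement. If $\vL$ is a fixed point, the conclusion of $(\ast)$ holds for $\vG=\cG(\vL)$. It also holds if $\vL$ is a local minimizer. Indeed, the factors $(\vX,\vY)$ of $\vL$ then locally minimize
\[
(\vX',\vY')\mapsto f(\vX'\vY'^\top)+\frac\mu2\big(\|\vX'\|_F^2+\|\vY'\|_F^2\big),
\]
because this function is at least $F(\vX'\vY'^\top)$, with equality at $(\vX,\vY)$. This gives~\eqref{crit}. If $\rank(\vL)<p$, all rank-one perturbations are feasible, which gives $\|\cG(\vL)\|_2\le\mu$. In either case we apply Theorem~\ref{thm:crit} with $\vR=\cR(\vL)$. Since $p\ge r$, both of its alternatives give $\|\cG(\vL)\|_2\le\mu$. So $\vzero\in\partial F(\vL)$, and $\vL=\hL$.

Next, we prove the second and fifth statements. For $t\le1$, the function $\phi=\frac1{2t}\|\cdot\|_F^2-f$ is convex, and its gradient $\nabla\phi(\vL)=\vL/t+\cG(\vL)$ is $1/t$-Lipschitz. The matrix $\vL^{k+1}$ minimizes
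\[
F(\vL)+\phi(\vL)-\phi(\vL^k)-\langle\nabla\phi(\vL^k),\vL-\vL^k\rangle
\]
subject to $\rank(\vL)\le p$. By~\cite[Theorem 2.1.5]{Nesterov}, the last three terms add up to at least $\frac t2\|\nabla\phi(\vL)-\nabla\phi(\vL^k)\|_F^2$. With $\vE^{k+1}=\nabla\phi(\vL^k)-\nabla\phi(\vL^{k+1})$, we therefore have
\begin{equation}\label{descent}
F(\vL^{k+1})+\frac t2\|\vE^{k+1}\|_F^2\le F(\vL^k),\qquad k\ge1 .
\end{equation}
So $\{\vL^k\}$ is bounded and $\vE^k\to\vzero$. The matrix $\vG$ that $(\ast)$ assigns to $\vL^k$ is $\cG(\vL^k)+\vE^k$. Whenever
\begin{equation}\label{small}
\max(m,n)\|\vE^k\|_F^2\le\delta^2,
\end{equation}
the matrix $\cR(\vL^k)+\vE^k$ is admissible. Theorem~\ref{thm:crit} and $(\ast)$ then give $\vL^k\in\cB_\lambda$ and $\|\vG\|_2\le\mu$, so $\vE^k\in\partial F(\vL^k)$. This applies to all large $k$, and thus
\[
F(\vL^k)-F(\hL)\le\langle\vE^k,\vL^k-\hL\rangle\to0 .
\]
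Every limit point is therefore $\hL$, which proves the second statement. If $t=1$, then~\eqref{descent} gives $\sum_{k\ge2}\|\vE^k\|_F^2\le2F(\vL^1)$, so~\eqref{small} holds for some $k\le k_0$. From this index on, Lemma~\ref{lem:box} applies. Since $\cB_\lambda$ has diameter $2\lambda d$, the fifth statement follows.

We turn to the third statement, where $\omega=2-t$. Let $c_k=1-(1-t)^k$. Then $c_{k+1}=(1-t)c_k+t$, $|1-c_k|\le1$, and $c_{k+1}\ge t\omega$. We show by induction that $\vL^k\in\cB_\lambda$ and
\begin{equation}\label{ind}
\|\PU\vL^k\|_2\le\frac{t\eps\mu}{\omega},\qquad\|\vL^k-c_k\vM\|_2\le\frac{t(1+\eps)\mu}{\omega},\qquad\ell(\vL^k)\le\frac{ta_0}{\omega}.
\end{equation}
This holds for $k=0$, because $\|\vC\|_\infty\le\lambda_*+b$. Assume it for $k$. By~\eqref{box},
\[
\vW:=\vL^k+t\cG(\vL^k)=\vB+t\cR(\vL^k),\qquad\vB=(1-t)\vL^k+t\vC .
\]
Using $(t-1)+\omega=1$ and~\eqref{a0}, we find
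\begin{gather*}
\|\PU\vW\|_2\le\frac{t\eps\mu}{\omega},\qquad\|\vW-c_{k+1}\vM\|_2\le\Big(\frac{1+\eps}{\omega}-1\Big)t\mu,\\
\ell(\vB)+\frac52\zeta\sn{t\cR(\vL^k)}\le\frac{ta_0}{\omega}.
\end{gather*}
In particular, $\sigma_{r+1}(\vW)\le\|\PU\vW\|_2<t\mu$, so $\vL^{k+1}=\cD_{t\mu}(\vW)$. This matrix is $\vW$ times a matrix of norm at most one, and it is within $t\mu$ of $\vW$ in $\|\cdot\|_2$. The first two bounds in~\eqref{ind} follow for $k+1$.

Every singular value $s\ge t\mu$ of $\vW$ is among the first $r$, so $s\ge c_{k+1}\sigma_r-((1+\eps)/\omega-1)s$. Hence $t\max(\mu,\sigma_r)\le(1+\eps)s/\omega^2$, and
\[
\frac{ta_0}{\omega}\le\frac{4\eps}{\omega^3}\,\zeta s\le\frac12\zeta s .
\]
Lemma~\ref{lem:svt} with $\tau=t\mu$ and $a=ta_0/\omega$ gives the third bound in~\eqref{ind}. Since $\|\vL^{k+1}-\vM\|_2\le\sigma_1+t(1+\eps)\mu/\omega$, the same lemma and~\eqref{a0} give
\[
\|\vL^{k+1}-\vC\|_\infty\le\lambda_*+tb/\omega\le\lambda .
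\]
This completes the induction. The rank constraint never alters an iterate, so $\{\vL^k\}$ is the convex forward-backward sequence, and it converges to $\hL$.

It remains to prove the fourth statement. Apply Lemma~\ref{lem:adm} to $\vC+\cR(\hL)=\hL+\cG(\hL)$, and write this matrix as $\tU\tS\tV^\top+\vW_0$ with $\|\vW_0\|_2<\mu$. Then
\[
\hL+t\cG(\hL)=\tU(\tS-\mu\vI+t\mu\vI)\tV^\top+t\vW_0 .
\]
At the level $\tau=t\mu$, this matrix has the same subspace $T$, and its $(r+1)$th singular value is below $t\mu$. So $\prox_{t\mu}=\cD_{t\mu}$ near it. For $\vL^k\in\cB_\lambda$,
\[
\vL^k+t\cG(\vL^k)-\hL-t\cG(\hL)=\Theta\odot(\vL^k-\hL),
\]
where $\Theta_{ij}=1-t$ outside $\Omega$ and $|\Theta_{ij}|\le1$ on $\Omega$. For $\vK\in T$ with $\|\vK\|_F=1$, Lemma~\ref{lem:adm} gives
\[
\|\Theta\odot\vK\|_F^2\le(1-t)^2+t(2-t)\|\cP_\Omega(\vK)\|_F^2\le1-t(2-t)(1-5\alpha\nu r).
\]
The adjoint operator $\cP_T(\Theta\odot\cdot)$ obeys the same bound. For large $k$, the statement now follows from~\eqref{local}.
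\end{proof}

{\it Remark}: Let $t\le1$ and $\|\vN\|_\infty\le\sqrt{\nu r}\,\sigma_r/(20d)$. Then~\eqref{H1} and~\eqref{H2} hold with $\eps=1/8$ for
\[
\lambda=3\lambda_*,\qquad 8\|\vN\|_2+48\alpha\nu r\sigma_1<\mu\le\sigma_1/8 .
\]
Thus $\alpha$ may be of order $1/(\nu r)$, whatever the condition number. No recovery method improves this order: a block diagonal matrix with $r$ equal all-ones blocks has $\nu=1$ and can be erased with $\alpha=1/r$. For $\mu$ near the lower end of the interval, \eqref{error} gives $\|\hL-\vM\|_2=O(\|\vN\|_2+\alpha\nu r\sigma_1)$. The second term is a bias caused by the size of $\lambda$, and we remove it next.

\subsection{An algorithm with decreasing parameters}
Let $\cG_k$ denote $\cG$ with $\lambda$ replaced by $\lambda_k$, and consider
\begin{equation}\label{halving}
\vL^{k+1}=\prox_{\mu_k}\big(\vL^k+\cG_k(\vL^k)\big).
\end{equation}
Lowering a threshold together with the entrywise error is the idea of Netrapalli et al.~\cite{NNSAJ}. They need $r$ stages of increasing rank. Here the nuclear norm suppresses the directions that are not yet reliable, so one loop with any $p\ge r$ suffices.

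\begin{theorem}\label{thm:halving}
Assume the data model and $p\ge r$. Let $\{\vL^k\}$ be generated by~\eqref{halving} from any $\vL^0$.
\begin{enumerate}
\item Suppose that $(\lambda,\mu)$ satisfies~\eqref{H1} and $\lambda\ge2b$. Take an integer $j\ge0$ with $2^j\lambda\ge\|\vL^0-\vC\|_\infty$, and let $(\lambda_k,\mu_k)=2^{\max(j-k,0)}(\lambda,\mu)$. Then the global minimizer $\hL$ of~\eqref{model} satisfies
\[
\|\vL^k-\hL\|_F\le2\lambda d\,(5\alpha\nu r)^{(k-j)/2},\qquad k>j .
\]
\item Suppose that $\vN=\vzero$ and $\alpha\nu r<1/64$. Take $\lambda_0>0$ with $\lambda_0\ge\|\vL^0-\vM\|_\infty$, and let $\lambda_k=2^{-k}\lambda_0$ and $\mu_k=d\lambda_k/(4\nu r)$. Then $\|\vL^k-\vM\|_\infty\le2^{-k}\lambda_0$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, each pair $(\lambda_k,\mu_k)$ satisfies~\eqref{H1}, with $\eps=1/8$ in the second case. The corresponding value of $b$ is at most $\lambda_k/2\le\lambda_{k+1}$. Lemma~\ref{lem:box} and induction give $\vL^k\in\cB_{\lambda_k}$ for all $k$. This is the second statement. In the first case, $\vL^j\in\cB_\lambda$, and the contraction in Lemma~\ref{lem:box} applies from then on.
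\end{proof}

\section{Examples below the threshold}\label{sec:ex}
The lower bound on $\lambda$ in Theorem~\ref{thm:main} is needed even for clean, perfectly incoherent data with condition number one.

\begin{theorem}\label{thm:sharp}
Fix $p\ge2$, $t>0$, $\mu>0$, and two numbers $0<\lambda<\lambda_*$. For every sufficiently large multiple $n$ of $p+2$, there is an $n\times n$ instance with $r=2$, $\nu=1$, $\alpha=0$, $\vN=\vzero$, and this value of $\lambda_*$, together with a matrix $\vL$ of rank $p$ that is not a global minimizer of~\eqref{model}, such that:
\begin{enumerate}
\item if $\lambda<\lambda_*/(1+t)$, then $\vL$ is a fixed point of~\eqref{FB};
\item if $\lambda<\lambda_*/2$, then $\vL$ is a strict local minimizer of $F$ under the rank constraint.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=p+2$ and $n=hw$, and let $\vJ\in\RR^{w\times w}$ have all entries equal to $1/w$. The $h\times h$ matrix $\vQ_0$ with entries $\frac2h\cos(\pi(i-j)/h)$ is an orthogonal projection of rank two. Define the orthogonal projections
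\[
\vB=\vI_{h\times h}\otimes\vJ,\qquad\vQ=\vQ_0\otimes\vJ,\qquad\vP=\vB-\vQ .
\]
Then $\rank(\vP)=p$, and all diagonal entries of $\vQ$ equal $2/n$. Put
\[
z=\frac{n\lambda+h\mu}{2},\qquad y=\frac{n\lambda_*}{2}-z,\qquad\vD=\vM=(y+z)\vQ,\qquad\vL=-y\vP .
\]
This instance has the stated parameters, and $y/z\to\lambda_*/\lambda-1>0$ as $n\to\infty$.

We have $\vD-\vL=y\vB+z\vQ$. In the diagonal blocks, its entries equal $\lambda+(y+\mu)/w>\lambda$. The other entries are bounded by $(\lambda+\mu/w)\cos(\pi/h)$, which is less than $\lambda$ for large $n$. Hence
\[
\cG(\vL)=z\vQ-\mu\vB=(z-\mu)\vQ-\mu\vP .
\]
For large $n$, we have $\|\cG(\vL)\|_2>\mu$ and $b=4\mu/n<\lambda$. So $\vL$ does not minimize $F$ on $\RR^{m\times n}$, and by Lemma~\ref{lem:box} it does not solve~\eqref{model}.

If $\lambda<\lambda_*/(1+t)$, then $y>tz$ for large $n$. Since
\[
\vL+t\cG(\vL)=t(z-\mu)\vQ-(y+t\mu)\vP,
\]
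the operator $\prox_{t\mu}$ returns $\vL$. This proves the first statement.

If $\lambda<\lambda_*/2$, then $\kappa=(z-\mu)/y\in(0,1)$ for large $n$. Let $\vL'=\vL+\Delta$ have rank $p$, with $\Delta$ small, and let $\Delta_{\rm off}$ be $\Delta$ with its diagonal blocks set to zero. Then
\[
F(\vL')-F(\vL)=\tfrac12\|\Delta_{\rm off}\|_F^2+\mu\big(\|\vL'\|_*+\langle\vP,\vL'\rangle\big)-(z-\mu)\langle\vQ,\vL'\rangle,
\]
and the middle term is nonnegative. Because $\rank(\vL')=p$, its Schur complement vanishes:
\[
(\vI-\vP)\Delta(\vI-\vP)=-y^{-1}(\vI-\vP)\Delta\vP\Delta(\vI-\vP)+O(\|\Delta\|_F^3).
\]
With $\vA_1=\vQ\Delta\vP$ and $\vA_2=\vQ\Delta^\top\vP$, we obtain
\[
F(\vL')-F(\vL)\ge q(\Delta)-O(\|\Delta\|_F^3),\qquad q(\Delta):=\tfrac12\|\Delta_{\rm off}\|_F^2+\kappa\langle\vA_1,\vA_2\rangle .
\]
It suffices to show that $q$ is positive definite on the tangent space, which is given by $(\vI-\vP)\Delta(\vI-\vP)=\vzero$.

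The matrix $\vK=\frac12\vB(\Delta-\Delta^\top)\vB$ is the orthogonal projection of $\Delta$ onto the blockwise constant skew-symmetric matrices, whose diagonal blocks vanish. Therefore
\[
\|\Delta_{\rm off}\|_F^2\ge\|\vK\|_F^2\ge2\|\vQ\vK\vP\|_F^2=\tfrac12\|\vA_1-\vA_2\|_F^2,
\]
and so
\[
q(\Delta)\ge\frac{1-\kappa}{2}\|\Delta_{\rm off}\|_F^2+\frac\kappa4\|\vA_1+\vA_2\|_F^2 .
\]
If $q(\Delta)=0$, then $\Delta$ is block diagonal and $\vA_1=\vA_2=\vzero$. For a tangent $\Delta$, this gives $\vQ\Delta=\Delta\vQ=\vzero$. The diagonal blocks of these two equations show that $\vB\Delta=\Delta\vB=\vzero$. Hence $\Delta=(\vI-\vP)\Delta(\vI-\vP)=\vzero$.
\end{proof}

For these instances, \eqref{H1} holds with every $\eps\in(0,1/8]$, and $b\to0$. So Theorem~\ref{thm:main} applies to them for each $\lambda>\lambda_*$ once $n$ is large. The leading constant in~\eqref{H2} is therefore the best possible in a statement that covers all $t\in(0,1]$. For a single such $t$, it is optimal up to the factor $1+t\le2$.

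\section{Concluding remarks}\label{sec:end}
Above the threshold $\lambda_*$, the rank constraint in~\eqref{model} creates no false solutions, however tight or loose the bound $p\ge r$ is. Below it, false solutions can appear, and decreasing the parameters avoids them. Two questions remain.

\subsection{Long steps from arbitrary points}
For $1<t<2$, we proved that the fixed point is unique and that it is reached from the zero matrix. We have not excluded cycles from other initial points, because~\eqref{descent} is no longer available.

\subsection{Random errors}
The experiments in~\cite{SSY} use a constant fraction of randomly placed errors and a fixed $\lambda$ far below $\lambda_*$. Our theorems do not cover that setting. In view of Theorem~\ref{thm:sharp}, an analysis of it would have to use the particular initial point or further properties of the data.

\end{document}
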